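# Random-Walk Joint Filters on Strong Products Are Universal for Non-Repeating Frame Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Joint filters on a spatio-temporal product graph are commonly regarded as less flexible than separable ones. We show that this view can fail when the strong product is normalized as a random walk and time is sampled irregularly. Let the temporal graph be an infinite line whose weights come from a finite set with distinct pair sums, any three consecutive weights being different. We prove two results for such lines. i) Every linear contraction on a fixed number of channels that has range $R$ and depends only on nearby weights is approximated by one Chebyshev joint filter of degree $O(R)$. The spatial graph is constructed for the purpose. It has bounded degree but may be exponentially large in $R$. ii) In the worst case over spatial graphs, approximating a bounded joint filter of degree $K$ within error $0.9$ takes between $cK\,p(\lfloor cK\rfloor)$ and $(2K+1)\,p(2K)$ separable terms, where $p(m)$ counts the weight patterns of length $m$. We also show that, under independent frame dropping and on a constructed spatial graph, imitating one first-layer node of a joint scattering tree can require exponentially many nodes of a separable tree of any depth.

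## 1 Introduction

Correlated time series are often processed with two graphs, one for space and one for time. A separable design filters along each graph in turn, while a joint design filters once on their product. Pan, Chen & Ortega (2021) built spatio-temporal graph scattering transforms (ST-GST) of both kinds and argued that the separable kind is more flexible. This paper asks how far their comparison extends.

**The comparison for adjacency shifts.** Pan et al. expand a joint filter in powers of the spatial and temporal shifts. They observe that its coefficient matrix is symmetric and can have rank above one, so neither design contains the other. Their expansion also limits the gap: a joint filter of degree $K$ is a sum of at most $K+1$ separable filters. They use adjacency matrices to simplify notation and list the transition matrix as an alternative. The wavelets in their experiments are polynomials in a lazy random walk.

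**Random-walk shifts and irregular sampling.** On the strong product, the choice of shift changes the answer. Normalization couples the degree of a spatial vertex with the degree of a time stamp. If the frame weights vary, a suitable spatial graph can use this coupling to read them, store them, and steer the signal accordingly.

Our contributions are the following.

- For non-repeating frame weights (Section 3.1), a single Chebyshev filter emulates every local linear contraction, given a suitable spatial graph. For fixed accuracy and number of channels, its degree is optimal up to a constant factor. Adjacency shifts can need exponentially higher degree.
- For each such weight sequence, we determine the worst-case number of separable terms needed to approximate a joint filter. It is the degree times the pattern complexity of the sequence, up to a constant factor and a constant rescaling of the degree.
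- For a class of random frame weights, we prove an exponential lower bound against the nonlinear separable scattering tree, whatever its filters and depth.

## 2 Related Work

**Filtering on product graphs.** Product-graph and time-vertex filters are developed by Sandryhaila & Moura (2014), Grassi et al. (2017) and Stanley et al. (2020). Tandon & Battiloro (2026) recover separable and joint ST-GST as functions of a commuting pair of operators. These frameworks rely on a common Fourier basis. For strong products of irregular graphs, Sayama (2016) points out that the Laplacian has no known description of this kind, and gives heuristic estimates of its spectrum.

**Separable approximation.** Benzi & Simoncini (2015) approximate functions of Kronecker sums. Kressner & Uschmajew (2016) treat operators with a few Kronecker terms. Their upper bounds on rank grow linearly with the number of iterations for Kronecker sums and exponentially in general. Aharonov et al. (2014) show that an interaction with few separable terms can produce highly entangled ground states. In our setting one factor is a prescribed line, and the only interaction comes from degree normalization.

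**Computation by walks.** The closest universality results that we know concern quantum walks (Childs, 2009; Childs, Gosset & Webb, 2013), where the whole graph is designed. We borrow several tools:

- the clock construction of Feynman (1985) and uncomputation (Bennett, 1973);
- signed edges through two-fold lifts (Bilu & Linial, 2006);
- state transfer through weak end couplings (Wójcik et al., 2005), with an error analysis in the spirit of Belovs, Jeffery & Yolcu (2024).

The additional ingredient here is a bundle of spatial vertices that resonates with one temporal degree and exactly blocks all the others.

## 3 Joint Filters and Local Rules

We first describe the graphs and filters, and then the operations to be emulated. We write $\|X\|$ for the Frobenius norm of a signal and $\|H\|_2$ for the operator norm.

### 3.1 Graph structures and signals

The spatial graph is a connected, undirected, loopless graph on $N$ vertices with positive edge weights. Except in Theorem 3, the temporal graph is the line on $\mathbb Z$, which avoids end effects. Its edge $\{t-1,t\}$ has *frame weight* $w_t>0$. Signals belong to $\mathbb R^N\otimes\ell^2(\mathbb Z)$. The *pattern complexity* $p(m)$ is the number of distinct words $(w_{t+1},\dots,w_{t+m})$ as $t$ varies.

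A finite set $\Omega$ of at least three positive numbers is *generic* if its two-element subsets have distinct sums. A sequence $w\in\Omega^{\mathbb Z}$ is *non-repeating* if $\Omega$ is generic and any three consecutive weights are distinct.

Positive constants $c,C$ depend only on $\Omega$ unless stated otherwise, and may change between occurrences. A spatial graph is *bounded* if every vertex has at most $C$ neighbors and weighted degree in $[1,C]$.

### 3.2 Joint and separable filtering

Let $A_s,A_t$ and $D_s,D_t$ be the adjacency and degree matrices of the factors, and let a tilde denote addition of the identity. The strong product has adjacency, degree and transition matrices

$$A=\tilde A_s\otimes\tilde A_t-I,\qquad D=\tilde D_s\otimes\tilde D_t-I,\qquad W=AD^{-1}.$$

A *joint filter of degree $K$* is $h(W)$ for a polynomial $h$ of degree at most $K$. The lazy walk $(I+W)/2$ gives the same class. All our constructions use the Chebyshev polynomial $h_K(x)=\cos(K\arccos x)$, which is bounded by one on the spectrum of $W$.

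The *separation rank* $r_\delta(H)$ is the least $r$ for which

$$\Big\|H-\sum_{i=1}^r H_i\otimes G_i\Big\|_2\le\delta .$$

The $H_i$ and $G_i$ may be arbitrary bounded spatial and temporal operators, so our lower bounds also cover learned filters.

### 3.3 Local rules and ports

An operator $F$ on $\mathbb R^n\otimes\ell^2(\mathbb Z)$ is an *$R$-local rule* if its $n\times n$ blocks vanish for $|t'-t|>R$ and otherwise have the form

$$F_{t',t}=f_{t'-t}(w_{t-R+1},\dots,w_{t+R}).$$

The functions $f_j$ are arbitrary. Examples include separable filters whose temporal part has degree at most $R$, sums of these, and filters whose taps are looked up from the local sampling pattern.

A *port* places an $n$-channel signal on the spatial graph. It is an isometry

$$J:\ e_i\otimes\delta_t\mapsto u_{i,w_t,w_{t+1}}\otimes\delta_t,$$

where the vectors $u_{i,a,b}\in\mathbb R^N$ have disjoint supports and each has two nonzero entries, $1/\sqrt2$ and $-1/\sqrt2$. A port mixes neither channels nor time stamps. It sees only the two weights adjacent to a sample.

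A walk of at most $K$ steps from time $t$ uses only the weights $w_{t-K+1},\dots,w_{t+K}$. Hence **a joint filter of degree $K$ is $K$-local**, and $J_{\rm out}^\top h(W)J_{\rm in}$ is $(K+1)$-local for any two ports.

### 3.4 Programs

Fix a finite set $Q$ of register values. A *program* of length $\ell$ is a product $U=U_\ell\cdots U_1$ of orthogonal operators on $\mathbb R^Q\otimes\ell^2(\mathbb Z)$. Each factor is of one of two types.

- A *move* sends $e_q\otimes\delta_t$ to $e_q\otimes\delta_{t+\Delta(q)}$, where $\Delta(q)\in\{-1,0,1\}$.
- A *gate* sends $x\otimes\delta_t$ to $G(w_{t+1})x\otimes\delta_t$. Each $G(b)$ is orthogonal, with at most two nonzero entries in every row and column.

## 4 Theoretical Analysis

All proofs are in Appendix A. The main step is that one joint filter can run any program, with degree proportional to the program's length.

**Lemma 1.** *Given a program $U$ of length $\ell\ge1$, a number $\delta\in(0,1)$ and an integer $K\ge C\ell/\delta^2$, there is a bounded spatial graph with at most $C\ell|Q|$ vertices, and there are ports, such that for every non-repeating $w\in\Omega^{\mathbb Z}$,*

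$$\|h_K(W)J_{\rm in}-J_{\rm out}U\|_2\le\delta .$$

### 4.1 Universality of joint filters

**Theorem 1.** *Let $w$ be non-repeating, let $R\ge1$, and let $F$ be an $R$-local rule on $n$ channels with $\|F\|_2\le1$. For every $\delta\in(0,1)$ and $K\ge CnR/\delta^3$, there is a bounded spatial graph with at most $n^2\,2^{CR/\delta}$ vertices, and there are ports, such that*

$$\|J_{\rm out}^\top h_K(W)J_{\rm in}-F\|_2\le\delta .$$

Thus, when the spatial graph may be chosen, locality is essentially the only restriction on a joint filter. The linear dependence on $R$ is necessary, since approximating a delay by $R$ frames requires $K\ge R$. Adjacency shifts behave very differently.

**Proposition 1.** *Let $w\in\Omega^{\mathbb Z}$ satisfy $p(2R)>|\Omega|^2(K+1)$. Then there is a one-channel $R$-local rule $F$ with $\|F\|_2\le1$ such that*

$$\|J_{\rm out}^\top h(S)J_{\rm in}-F\|_2\ge1$$

*for every spatial graph, all ports and every $h$ of degree at most $K$. Here $S$ is the adjacency matrix of the Kronecker, Cartesian or strong product.*

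### 4.2 Separation rank and pattern complexity

**Theorem 2.**

*(a) For every $w\in\Omega^{\mathbb Z}$, every spatial graph and every joint filter of degree $K\ge1$,*

$$r_0(h(W))\le(2K+1)\,p(2K).$$

*(b) For every $K\ge C$, there is a bounded spatial graph such that, for every non-repeating $w\in\Omega^{\mathbb Z}$,*

$$r_{0.9}(h_K(W))\ge cK\,p(\lfloor cK\rfloor).$$

Part (a) describes a lookup table with one term for each delay and each pattern. Part (b) says that this table cannot be substantially compressed, even with a large error. The lower bound holds for each non-repeating line individually.

### 4.3 A lower bound for separable scattering

In a separable ST-GST, the root is the input $X$, and the children of a node $Z$ have the form $|HZG^\top|$. Since

$$|Huv^\top G^\top|=|Hu|\,|Gv|^\top,$$

a rank-one input has rank at most one at every node. A joint layer need not preserve this structure.

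**Theorem 3.** *Let the temporal graph be a line on $T$ vertices with i.i.d. positive weights, whose law has an atom at each point of a generic four-element set. Let the constants depend on this law, and let $C\le K\le c\log T$.*

*There is a bounded spatial graph with $N\le T$, chosen before the weights are drawn, for which the following holds with probability at least $1-1/T$. Some rank-one signal $X$ with $\|X\|=1$ satisfies*

$$\big\|\,|h_K(W)X|-Z\,\big\|\ge0.9\qquad\text{whenever }\operatorname{rank}Z\le2^{cK}.$$

Consequently, no combination $\sum_i H_iZ_iG_i^\top$ of at most $2^{cK}$ separable scattering nodes $Z_i$ approximates this one joint node. The separable tree may have any depth, and its filters may be trained on $X$ itself.

## 5 Examples

**Arbitrarily small jitter.** For every $\theta>0$, the set $\Omega=\{1,1+\theta,1+2\theta,1+4\theta\}$ is generic. Call its elements $a_1,\dots,a_4$. Theorem 2 gives the following rates, with constants depending on $\theta$.

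| Frame weights | $p(m)$ | Largest $r_{0.9}(h_K(W))$ over spatial graphs |
|---|---|---|
| $a_1a_2a_3$ repeated | $\Theta(1)$ | $\Theta(K)$ |
| Blocks $a_1a_2a_3$ and $a_1a_2a_4$ in Sturmian order (Morse & Hedlund, 1940) | $\Theta(m)$ | $\Theta(K^2)$ |
| The same blocks, with every finite order occurring | $2^{\Theta(m)}$ | $2^{\Theta(K)}$ |

With adjacency shifts, the last column is at most $K+1$ in every row. In the last row, emulating all one-channel $R$-local contractions to a fixed accuracy takes degree $\Theta(R)$ with the random walk, and at least $2^{cR}$ for large $R$ with adjacency shifts.

**Dropped frames.** Drop each frame independently with a fixed probability in $(0,1)$, and weight each edge by the inverse of the resulting time gap. The weights are i.i.d., with atoms at $1,\frac12,\frac13,\frac14$. These form a generic set, so Theorem 3 applies. One joint node of degree $O(\log T)$ can then require $T^c$ separable nodes.

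## 6 Conclusions

The algebraic comparison between joint and separable filters does not carry over from adjacency shifts to the random walk on a strong product. For non-repeating frame weights and suitable spatial graphs, joint filters emulate all local contractions, and their separation rank is governed by the complexity of the sampling pattern.

These results do not contradict the experiments of Pan et al. Our spatial graphs are constructed, whereas a skeleton is fixed. On the uniform infinite line, Theorem 2(a) gives only $2K+1$ terms. The lower bounds use the steep response of $h_K$, and we do not prove them for geometric wavelets. Theorem 3 concerns tree nodes before pooling. We leave open how far the non-repeating hypothesis can be weakened.

## Appendix A: Proofs

The symbol $\lesssim$ hides constants depending only on $\Omega$.

### A.1 Proof of Lemma 1

Call $d_t=1+w_t+w_{t+1}$ the *label* of time $t$. It lies in the finite set $\mathcal L=\{1+a+b:a,b\in\Omega,\ a\ne b\}$. Put $M=1+\max\mathcal L>2$.

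Consecutive extremal points of $h_K$ are at most $\pi/K$ apart. For large $K$, two of them therefore lie in $[-\frac1{3M},-\frac1{6M}]$. Write them as $-\gamma\pm\lambda$. Then

$$\tfrac1{6M}\le\gamma\le\tfrac1{3M},\qquad 0<\lambda\le\tfrac{\pi}{2K},\qquad h_K(-\gamma\pm\lambda)=\pm\sigma$$

for a sign $\sigma$. We prove the estimate with $\sigma U$ in place of $U$. This suffices, because the gate $-I$ can be appended to the program. After adding identity gates, we may assume $\ell\ge5$ and $\ell\equiv1\pmod4$.

Set

$$\kappa=1+1/\gamma,\qquad \varepsilon=\sqrt{\lambda/(\beta\gamma)},$$

where $\beta>0$ depends only on $\Omega$ and is fixed in Step 3. Thus $\varepsilon\lesssim K^{-1/2}$, and $\varepsilon\le1$ for large $K$.

**Step 1: the program as a matrix.** A *state* is a tuple $s=(j,q,a,b)$ with $0\le j\le\ell$, $q\in Q$ and distinct $a,b\in\Omega$. We call $j$ its layer and $d(s)=1+a+b$ its label.

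A site $(s,t)$ is *matched* if $d(s)=d_t$. By genericity, this means $\{a,b\}=\{w_t,w_{t+1}\}$. The site is *active* if $(a,b)=(w_t,w_{t+1})$. We identify functions on active sites with tuples $z=(z_0,\dots,z_\ell)$, where $z_j\in\mathbb R^Q\otimes\ell^2(\mathbb Z)$.

Put $\varepsilon_1=\varepsilon_\ell=\varepsilon$, and $\varepsilon_j=1$ for $1<j<\ell$. Define a symmetric matrix $B$ on states by the following table, where $a,b,g$ are distinct elements of $\Omega$. All other entries vanish.

| Step $U_j$ | State in layer $j-1$ | State in layer $j$ | Entry |
|---|---|---|---|
| Gate | $(q,a,b)$ | $(q',a,b)$ | $\varepsilon_jG(b)_{q'q}$ |
| Move, $\Delta(q)=0$ | $(q,a,b)$ | $(q,a,b)$ | $\varepsilon_j$ |
| Move, $\Delta(q)=1$ | $(q,a,b)$ | $(q,b,g)$ | $\varepsilon_j/b$ |
| Move, $\Delta(q)=-1$ | $(q,b,g)$ | $(q,a,b)$ | $\varepsilon_j/b$ |

Each row has $O(1)$ nonzero entries, each of size $O(1)$. Let $\mathcal B=B\otimes\tilde A_t$, and let $P$ be the projection onto matched sites. We claim that if $z$ is supported on active sites, then so is $P\mathcal Bz$, and

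$$(P\mathcal Bz)_j=\varepsilon_jU_jz_{j-1}+\varepsilon_{j+1}U_{j+1}^\top z_{j+1},\tag{1}$$

with out-of-range terms omitted.

To check this, take an active site at time $t$ with pair $(a,b)$. The pairs at times $t-1,t,t+1$ are $(a',a),(a,b),(b,b')$, where $a',b'\notin\{a,b\}$. A neighboring state has one of three kinds of pair, with $g\notin\{a,b\}$.

- The pair $(a,b)$ is matched, among these three times, only at $t$.
- The pair $(b,g)$ does not contain $a$. It is matched only at $t+1$, and only if $g=b'$.
- The pair $(g,a)$ does not contain $b$. It is matched only at $t-1$, and only if $g=a'$.

In each case the matched site is active. In the first case the entry of $\tilde A_t$ is $1$. In the other two it is the shared letter, which cancels the denominator in the table. This proves (1).

**Step 2: two approximate eigenvectors.** Fix a unit vector $x$, and put $x_0=x$ and $x_j=U_j\cdots U_1x$. For $\zeta\in\mathbb R^{\ell+1}$, let $z(\zeta)=(\zeta_jx_j)_j$. By (1), $P\mathcal B$ acts on $\zeta$ as the adjacency matrix of a path with weights $\varepsilon,1,\dots,1,\varepsilon$.

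Take $\zeta_0=1$, $\zeta_{2i}=(-1)^i\varepsilon$ for $1\le i\le(\ell-1)/2$, and $\zeta_j=0$ for odd $j$. The path matrix maps $\zeta$ to $\varepsilon^2\delta_\ell$. It maps the reversed vector $\zeta'$ to $\varepsilon^2\delta_0$. With $z^\pm=z(\zeta\pm\zeta')$ and $e^\pm=z(\delta_0\pm\delta_\ell)$, we get

$$P\mathcal Bz^\pm=\pm\varepsilon^2e^\pm,\qquad \|z^\pm-e^\pm\|\le\varepsilon\sqrt\ell,\qquad \|\mathcal Bz^\pm\|\lesssim\varepsilon\sqrt\ell.\tag{2}$$

The last bound holds because $\|\mathcal B\|_2\lesssim1$ and every entry of $B$ meeting layer $0$ or $\ell$ carries a factor $\varepsilon$.

It remains to realize the projection $P$ on an actual strong product.

**Step 3: the spatial graph.** Fix $d\in\mathcal L$. The other labels cut $(1,M)$ into $|\mathcal L|$ open intervals. Choose one point $\pi_{d,i}$ in each, indexed so that $\pi_{d,0}=d$. In the expansion

$$\frac{\prod_{d'\ne d}(y-d')}{\prod_i(y-\pi_{d,i})}=\sum_i\frac{\nu_{d,i}}{y-\pi_{d,i}},$$

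every residue is positive, because equally many zeros and poles lie to the right of each pole. Choose $\mu_{d,i}>0$ with $\mu_{d,i}^2$ proportional to $\nu_{d,i}/\pi_{d,i}$ and $\mu_{d,0}=1$. Evaluating at a zero gives

$$\sum_i\frac{\mu_{d,i}^2\,\pi_{d,i}}{\pi_{d,i}-d'}=0\qquad(d'\in\mathcal L,\ d'\ne d).\tag{3}$$

These numbers depend only on $\Omega$.

Replace each state $s$ by a bundle of indices $v=(s,i)$, and write $\pi_v=\pi_{d(s),i}$ and $\mu_v=\mu_{d(s),i}$. Define

$$(\Gamma f)_s=\sum_i\mu_{(s,i)}f_{(s,i)},\qquad \hat B=\beta\,\Gamma^\top B\Gamma .$$

Fix $\beta$ so that all absolute row sums of $\hat B$ are at most $1/2$, for every program and every $\varepsilon\le1$.

The spatial graph has three vertices $v^+,v^-,v^0$ for each index $v$, with the following edges.

- If $\hat B_{vv'}>0$, join $v^\pm$ to $v'^{\pm}$. If $\hat B_{vv'}<0$, join $v^\pm$ to $v'^{\mp}$. The weight is $|\hat B_{vv'}|$.
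- Join $v^+$ to $v^-$ with weight $1$.
- Join $v^0$ to both $v^+$ and $v^-$ with weight $\kappa/\pi_v-2-\sum_{v'}|\hat B_{vv'}|$. This is at least $1/2$, since $\kappa>3M$.
- Link all the vertices $v^0$ in a path with unit weights.

This graph is connected and bounded, has $O(\ell|Q|)$ vertices, and does not depend on $w$. Moreover, $1+\deg v^\pm=\kappa/\pi_v$.

Consider the *odd* signals, which take the values $\pm f_{v,t}/\sqrt2$ at $(v^\pm,t)$ and vanish at every $(v^0,t)$. We identify such a signal with $f$. Odd signals are invariant under $A$ and $D$. On them $\tilde A_s$ acts as $\hat B$, because the edge $v^+v^-$ cancels the identity. Using $\gamma\kappa=1+\gamma$, we obtain

$$A+\gamma D=\beta\,\Gamma^\top\mathcal B\,\Gamma-V,\qquad V_{v,t}=\gamma\kappa\,\frac{\pi_v-d_t}{\pi_v}.\tag{4}$$

Here $V$ is diagonal and $\Gamma$ acts on the spatial index.

**Step 4: exact blocking.** The entry $V_{v,t}$ vanishes exactly when $v=(s,0)$ and $(s,t)$ is matched. Call these sites *resonant*. Elsewhere $|V_{v,t}|\ge c$. Let $\iota$ be the isometry that copies a function on matched sites to the corresponding resonant sites. Its restrictions to the active sites of layers $0$ and $\ell$ are the ports $J_{\rm in}$ and $J_{\rm out}$.

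Given $z$ supported on matched sites, define an odd signal $f$ as follows. At a nonresonant site with $v=(s,i)$, set

$$f_{v,t}=\beta\mu_v(\mathcal Bz)_{s,t}/V_{v,t}.$$

At a resonant site, set

$$f_{(s,0),t}=z_{s,t}-\sum_{i\ne0}\mu_{(s,i)}f_{(s,i),t}.$$

Then $\Gamma f=z$. At matched sites this holds by definition, and at unmatched sites both sides vanish by (3). Substituting into (4) gives

$$(A+\gamma D)f=\beta\,\iota P\mathcal Bz .$$

The definition of $f$ also gives $\|f-\iota z\|\lesssim\|\mathcal Bz\|$.

Apply this construction to $z^\pm$, obtaining $f^\pm$, and put $\xi^\pm=\gamma Df^\pm$. At resonant sites $D=\kappa-1=1/\gamma$, so $\gamma D\iota=\iota$. Also $(W+\gamma I)D=A+\gamma D$ and $\gamma\beta\varepsilon^2=\lambda$. Hence (2) yields

$$\|\xi^\pm-\iota e^\pm\|\lesssim\varepsilon\sqrt\ell,\qquad (W+\gamma I)\xi^\pm=\pm\lambda\,\iota e^\pm.\tag{5}$$

In particular, $\|(W-(-\gamma\pm\lambda)I)\xi^\pm\|\lesssim\lambda\varepsilon\sqrt\ell$.

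**Step 5: applying the filter.** The operator $W$ is self-adjoint for the inner product weighted by $D^{-1}$, with spectrum in $[-1,1]$. The weighted norm is within constant factors of the usual one.

For $|y_0|\le1/4$ and $|y|\le1$ we have

$$|h_K(y)-h_K(y_0)|\le8K|y-y_0|.$$

If $|y|\le1/2$, this follows from $|h_K'|\le2K$ on $[-\frac12,\frac12]$. Otherwise $|y-y_0|\ge1/4$, and it follows from $|h_K|\le1$.

Taking $y_0=-\gamma\pm\lambda$, the spectral theorem and (5) give

$$\|h_K(W)\,\iota e^\pm\mp\sigma\,\iota e^\pm\|\lesssim(1+K\lambda)\,\varepsilon\sqrt\ell\lesssim\sqrt{\ell/K}.$$

Finally, $\iota e^\pm=J_{\rm in}x\pm J_{\rm out}Ux$. Averaging over the two signs shows that

$$\|h_K(W)J_{\rm in}x-\sigma J_{\rm out}Ux\|\lesssim\sqrt{\ell/K}$$

for every unit vector $x$. This is at most $\delta$ when $K\ge C\ell/\delta^2$. ∎

### A.2 Proof of Theorem 1

For an integer $L\ge1$, let $P_\tau$ project onto the times $\tau,\dots,\tau+L-1$, and put

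$$F^{[L]}=\frac1L\sum_{\tau\in\mathbb Z}P_\tau FP_\tau .$$

Grouping $\tau$ by residue modulo $L$ writes $F^{[L]}$ as an average of block-diagonal contractions. Its blocks are $(1-|t'-t|/L)_+F_{t',t}$. Therefore, for $L\ge R$,

$$F-F^{[L]}=\frac RL\big(F-F^{[R]}\big),\qquad \|F-F^{[L]}\|_2\le\frac{2R}{L}.$$

Choose a power of two $L$ with $4R/\delta\le L<8R/\delta$. We construct a program that has $F^{[L]}$ as a block.

The register holds a channel $i$, an offset $k\in\{0,\dots,L-1\}$, a flag bit, and a tape of $L+2R-1$ cells with values in $\mathbb Z/|\Omega|\mathbb Z$. Identify $\Omega$ with this group. The input has offset, flag and tape equal to zero.

1. Apply a Hadamard gate to each bit of $k$.
2. Using $L-1$ moves, shift the component with offset $k$ by $-k$. Time $\tau$ now holds $L^{-1/2}$ times the input samples from times $\tau,\dots,\tau+L-1$.
3. Move all components back by $R$. Then move forward one step at a time, using a permutation gate to add each weight to a new tape cell. Finally, return to $\tau$. This takes $O(L)$ steps. The tape now holds $(w_{\tau-R+1},\dots,w_{\tau+L+R-1})$, which determines the $nL\times nL$ contraction $F_\tau=P_\tau FP_\tau$.
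4. On the channel, offset and flag, apply the orthogonal matrix
$$\begin{pmatrix}F_\tau&(I-F_\tau F_\tau^\top)^{1/2}\\(I-F_\tau^\top F_\tau)^{1/2}&-F_\tau^\top\end{pmatrix}$$
selected by the tape. Use the identity for words that do not occur in $w$.
5. Undo stages 3, 2 and 1, in that order.

For stage 4 we use parallel Givens elimination (Sameh & Kuck, 1978). It writes any $m\times m$ orthogonal matrix as a product of a diagonal sign matrix and at most $2m$ layers of disjoint plane rotations. A direct sum of such layers over all tape contents is a gate. So stage 4 takes $O(nL)$ gates, and the whole program $U$ has length $O(nR/\delta)$.

Stage 4 changes neither the tape nor the time stamp, so undoing stage 3 erases the tape. For signals $x,y$ with zero offset, flag and tape, it follows that

$$\langle y,Ux\rangle=\frac1L\sum_\tau\langle P_\tau y,FP_\tau x\rangle=\langle y,F^{[L]}x\rangle .$$

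Apply Lemma 1 with error $\delta/2$, and restrict both ports to these register values. The total error is at most $\delta$. The size bound follows from $|Q|=2nL|\Omega|^{L+2R-1}$. ∎

### A.3 Proof of Proposition 1

For each of the three products, $h(S)=\sum_{k=0}^KM_k\otimes A_t^k$ for some spatial matrices $M_k$. Hence the diagonal of $J_{\rm out}^\top h(S)J_{\rm in}$ lies in the span of the functions

$$\tau\mapsto\mathbf 1[(w_\tau,w_{\tau+1})=(a,b)]\,(A_t^k)_{\tau\tau},\qquad a,b\in\Omega,\quad 0\le k\le K .$$

This space has dimension at most $|\Omega|^2(K+1)$. It does not depend on the spatial graph, the ports or the filter.

For each of the $p(2R)$ words $y$, choose a time $\tau_y$ with $(w_{\tau_y-R+1},\dots,w_{\tau_y+R})=y$. By dimension counting, there is a vector $\varphi$ with $\sum_y|\varphi_y|=1$ such that the functional $g\mapsto\sum_y\varphi_yg(\tau_y)$ annihilates this space.

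Let $F$ multiply each sample by $\operatorname{sign}\varphi_y$, where $y$ is the word surrounding it. The functional takes the value $1$ on the diagonal of $F-J_{\rm out}^\top h(S)J_{\rm in}$. Some diagonal entry therefore has modulus at least $1$. ∎

### A.4 Proof of Theorem 2

**(a)** Let $\mathsf S$ be the unit delay, and let $\Pi_y$ project onto the times $t$ with $(w_{t-K+1},\dots,w_{t+K})=y$. Since $h(W)$ is $K$-local,

$$h(W)=\sum_{|j|\le K}\sum_y f_j(y)\otimes\mathsf S^j\Pi_y .$$

This sum has $(2K+1)p(2K)$ terms.

**(b)** Use a register $(k,y)$ with $0\le k<m$ and a tape $y$ of $m$ cells. Consider the program that reads a weight and advances, $m$ times, and then advances $k$ further steps. It has length at most $3m$ and acts by

$$e_{(k,0)}\otimes\delta_t\mapsto e_{(k,(w_{t+1},\dots,w_{t+m}))}\otimes\delta_{t+m+k}.$$

Apply Lemma 1 with $\delta=0.04$. This permits $m=\lfloor cK\rfloor$.

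Choose one starting time $t_y$ for each of the $p(m)$ words $y$. There is a set $\mathcal Y$ of at least $p(m)/|\Omega|^2$ words for which the pair $(w_{t_y},w_{t_y+1})$ is the same. For $y\in\mathcal Y$, the lemma gives

$$\big\|h_K(W)(u_k\otimes\delta_{t_y})-u'_{k,y}\otimes\delta_{t_y+m+k}\big\|\le0.04.\tag{6}$$

Here $u_k$ is a unit vector independent of $y$, and the unit vectors $u'_{k,y}$ have disjoint supports.

Suppose $H=\sum_{i\le r}H_i\otimes G_i$ is within $0.9$ of $h_K(W)$. Define a square matrix of size $m|\mathcal Y|$ by

$$\Lambda_{(k,y),(k',y')}=\big\langle u'_{k,y}\otimes\delta_{t_{y'}+m+k'},\ H(u_k\otimes\delta_{t_{y'}})\big\rangle .$$

Each term of $H$ contributes a function of $(k,y)$ times a function of $(k',y')$. So $\operatorname{rank}\Lambda\le r$.

Now fix $k$ and $y'$, and let $y$ and $k'$ vary. The corresponding entries are coordinates of $H(u_k\otimes\delta_{t_{y'}})$ along orthonormal vectors. By (6) and Bessel's inequality, they differ from the corresponding entries of the identity by at most $0.94$ in Euclidean norm. Summing over $k$ and $y'$,

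$$m|\mathcal Y|-r\le\|\Lambda-I\|^2\le0.94^2\,m|\mathcal Y|,$$

where the first inequality is the Eckart–Young theorem. Thus $r\ge m\,p(m)/(10|\Omega|^2)$. ∎

### A.5 Proof of Theorem 3

Let $\Omega$ be the generic set of four atoms, each of probability at least $\rho>0$. Use the spatial graph from A.4(b), with $m=\lfloor cK\rfloor\le K/4$ and input register $k=0$. It has $O(m^24^m)$ vertices, which is at most $T$ in the stated range of $K$.

Fix distinct $a,b\in\Omega$. There are $n=2^{m-1}$ non-repeating words $(w_0,\dots,w_m)$ that begin with $(a,b)$. Extend each to a non-repeating sequence on $\mathbb Z$, and record its segment $(w_{-K+1},\dots,w_K)$.

Cut the random line into $\lfloor T/(2K+1)\rfloor$ vertex-disjoint blocks of $2K$ edges. The probability that some recorded segment fills no block is at most

$$2^m\exp\big(-\rho^{2K}\lfloor T/(2K+1)\rfloor\big).$$

This is at most $1/T$ when $C\le K\le c\log T$, with $c$ small and $C$ large. Outside this event, choose a block for each word $y$, and let $t_y$ be its center.

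By locality, $h_K(W)(u_0\otimes\delta_{t_y})$ is supported in that block. It equals, after translation, the response on the corresponding infinite line. So (6) holds with $k=0$, and the errors for different words have disjoint supports. Put

$$X=n^{-1/2}\,u_0\otimes\sum_y\delta_{t_y},\qquad Y=n^{-1/2}\sum_yu'_{0,y}\otimes\delta_{t_y+m}.$$

Then $X$ has rank one and norm one, and $\|h_K(W)X-Y\|\le0.04$. Taking absolute values does not increase this distance.

The vectors $u'_{0,y}$ have disjoint supports and the times $t_y+m$ are distinct. Hence $|Y|$ has $n$ singular values equal to $n^{-1/2}$. For every $Z$ of rank at most $n/10$, the Eckart–Young theorem gives

$$\big\|\,|h_K(W)X|-Z\,\big\|\ge\sqrt{0.9}-0.04>0.9 .$$

Since $n/10\ge2^{cK}$ after decreasing $c$, the theorem follows. ∎
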